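\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[A quartic on which no algorithm converges]{Backtracking gradient descent in infinite dimensions, with a quartic polynomial on which no algorithm converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Truong and Nguyen proved that a bounded run of Backtracking gradient descent on $\mathbb{R}^m$ converges if the cost function is $C^1$ and has at most countably many critical points. They asked whether the countability assumption, or the finite dimension, can be dropped. We show that either one can be given up: the first by changing the algorithm, the second under the Palais--Smale condition. However, no algorithm allows one to give up both. Our main result is the following.

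{\bf Theorem.} There is an explicit continuous polynomial $P:\ell^2\to[0,\infty)$ of degree four such that: (1) $P$ and $\nabla P$ can be evaluated exactly, in polynomial time, at finitely supported rational vectors. (2) Every critical point of $P$ is a global minimum. (3) Backtracking gradient descent from the origin, with initial learning rate at most $1$, stays in a compact set and drives $P$ to $0$. (4) No computer program, deterministic or randomised, has a positive probability of producing a sequence which converges, even weakly, to a critical point of $P$.

The program may be written specially for $P$, and may use unlimited time and memory. The same impossibility holds for a coercive $C^\infty$ function satisfying the Palais--Smale condition. For coercive functions whose gradient is a compact perturbation of the identity, a single algorithm converges on all those of class $C^2$, while no algorithm converges on a certain one with locally Lipschitz gradient. We also show that converging to a critical point of $P$ is exactly as hard as extracting convergent subsequences from computable, relatively compact sequences.
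\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be a real Hilbert space, of finite or infinite dimension, and let $f:H\to\mathbb{R}$ be a $C^1$ function. Gradient descent (GD) searches for a critical point of $f$ by the iteration
\[
z_{n+1}=z_n-\delta_n\nabla f(z_n).
\]
Standard GD keeps the learning rate $\delta_n$ constant. Backtracking GD fixes $\delta_0>0$ and $0<\alpha,\beta<1$. At each step it uses the first of the numbers $\sigma=\delta_0,\beta\delta_0,\beta^2\delta_0,\ldots$ which passes Armijo's test \cite{armijo}:
\[
f(z_n-\sigma\nabla f(z_n))-f(z_n)\le-\alpha\sigma\|\nabla f(z_n)\|^2 .
\]

Making the gradient small requires very little of $f$. Convergence of the sequence $\{z_n\}$ itself is more delicate. It is usually derived from convexity, from analyticity, or from smallness of the critical set. Truong and Nguyen \cite[Theorem 2.1]{truong-nguyen} gave a result of the last kind: if $f:\mathbb{R}^m\to\mathbb{R}$ is $C^1$ with at most countably many critical points, then Backtracking GD converges unless it escapes to infinity. Their Question 1 asks whether this extends to all $C^1$ functions, or, with a view to PDE, to infinite dimensions.

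A counterexample for one method would not settle the underlying problem. Convergence might still be restored by momentum, averaging, restarts, a vanishing regularisation, added noise, or a rule for selecting a subsequence. We therefore consider all algorithms at once. The answer has three parts.

First, if the critical set is countable, then Backtracking GD works in infinite dimensions too, for $C^1$ functions satisfying the Palais--Smale condition. Second, in finite dimensions a different algorithm converges for every $C^1$ function which attains its infimum. Third, in infinite dimensions and without countability, convergence can be impossible for every algorithm. The third part is our main result. It is witnessed by a single quartic polynomial, which has no saddle points and no bad local minima, and on which Backtracking GD approaches the set of global minima inside a compact set.

Section 2 states the results and relates them to the literature. Section 3 contains the proofs. Section 4 gives conclusions and some open questions.

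\section{Statement of the results and comparison to previous work}

\subsection{Main theoretical results}

Let $E_N\subset\ell^2$ be the span of the first $N$ coordinate vectors. A {\bf rational vector} is an element of some $E_N$ with rational coordinates. A $C^1$ function $f$ is {\bf computable} if a program, given a rational vector $x$ and an integer $k$, returns rational approximations to $f(x)$ and $\nabla f(x)$ with error (in norm) at most $2^{-k}$.

An {\bf algorithm} is a program for a Turing machine, possibly tossing fair coins, which outputs rational vectors $z_1,z_2,\ldots$. There is no bound on time or memory, and the program may depend on the cost function in any way. A method whose iterates are not rational, but can be evaluated to any precision, is covered by replacing $z_n$ with a rational vector within distance $2^{-n}$.

\begin{theorem}\label{TheoremQuartic}
There is a continuous polynomial $P:\ell^2\to[0,\infty)$ of degree four with the following properties.

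1) If $x\in E_{4N}$ is a rational vector, then $P(x)$ is rational and $\nabla P(x)$ is a rational vector in $E_{4N+1}$. Both can be computed exactly, in time polynomial in $N$ and the bit length of $x$.

2) Every critical point of $P$ is a zero of $P$. The zeros form a non-empty closed affine subspace $Z$.

3) There is a compact convex set $K\ni0$ such that every run of Backtracking GD with $z_0\in K$ and $\delta_0\le1$ stays in $K$, and satisfies $P(z_n)\to0$ and $\operatorname{dist}(z_n,Z)\to0$.

4) For every algorithm, the probability that its output converges coordinatewise to a point of $Z$ is zero.
\end{theorem}

The polynomial is written out in (\ref{EquationP}) below. It is a weighted sum of squares of polynomials of degree at most two, so minimising it is a least squares problem with zero residual.

\begin{remark}
The degree cannot be lowered. A polynomial of degree at most three which is bounded from below is a convex quadratic. If it has a critical point, then Standard GD with a small learning rate converges in norm, by the spectral theorem.
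\end{remark}

One might blame Theorem \ref{TheoremQuartic} on a lack of coercivity or compactness. The next result rules this out. We say that $f$ satisfies the {\bf Palais--Smale condition} (PS) if every bounded sequence along which $f$ is bounded and $\nabla f\to0$ has a subsequence converging in norm. A map is {\bf compact} if it is continuous and sends bounded sets to relatively compact sets. If $\nabla f$ is the identity plus a compact map, then (PS) holds. This is the case for the energy of a subcritical semilinear elliptic equation on a bounded domain.

\begin{theorem}\label{TheoremPS}
There are computable functions $f_1,f_2:\ell^2\to[0,\infty)$ which have bounded sublevels and satisfy (PS), such that:

1) $f_1$ is $C^\infty$, and each of its derivatives is bounded on bounded sets.

2) $\nabla f_2$ is the identity plus a compact map, and is Lipschitz on bounded sets. Moreover, $f_2$ has property 1 of Theorem \ref{TheoremQuartic}.

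3) The critical set of each function is the non-empty compact convex set $K\cap Z$, on which both functions vanish. Hence no algorithm converges to a critical point of $f_1$ or $f_2$ with positive probability, even weakly.
\end{theorem}

In contrast, countability of the critical set suffices in every dimension. We state this for the {\bf Inexact Backtracking GD} of \cite{truong-nguyen}, which includes the backtracking versions of momentum and of Nesterov's method defined there. Fix $0<A_1\le A_2$ and $0<\mu\le1$. At step $n$, take any direction $d_n$ with
\[
A_1\|\nabla f(z_n)\|\le\|d_n\|\le A_2\|\nabla f(z_n)\|,\quad
\langle\nabla f(z_n),d_n\rangle\ge\mu\|\nabla f(z_n)\|\,\|d_n\|.
\]
Put $z_{n+1}=z_n-\sigma d_n$, where $\sigma$ is the first of $\delta_0,\beta\delta_0,\ldots$ for which
\[
f(z_n-\sigma d_n)-f(z_n)\le-\alpha\sigma\langle\nabla f(z_n),d_n\rangle .
\]

\begin{theorem}\label{TheoremCountable}
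Let $f$ be a $C^1$ function on a Hilbert space, satisfying (PS). Let $\{z_n\}$ be a run of Inexact Backtracking GD along which $f$ is bounded from below.

1) We have $\|z_{n+1}-z_n\|\to0$, and every bounded subsequence of $\{z_n\}$ has a further subsequence converging in norm to a critical point.

2) If the critical set is at most countable and $\|z_n\|$ does not tend to infinity, then $\{z_n\}$ converges in norm to a critical point.
\end{theorem}

\begin{corollary}\label{CorollaryBacktracking}
Every run of Backtracking GD for $f_2$ is relatively compact and satisfies $f_2(z_n)\to0$. The run does not converge if $z_0,\alpha,\beta,\delta_0$ are rational. It almost surely does not converge if $\alpha,\beta,\delta_0$ are uniform in $(0,1)$ and the $j$-th coordinate of $z_0$ is uniform in $[-1/j,1/j]$, all independently.
\end{corollary}

\subsection{Some complements to Theorems \ref{TheoremQuartic} and \ref{TheoremPS}}

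The next theorem shows that the infinite dimension is necessary, and that the good properties of $f_1$ and $f_2$ cannot be combined.

\begin{theorem}\label{TheoremUniversal}
There is a single deterministic algorithm which, given access to arbitrarily precise values of $f$ and $\nabla f$ at rational vectors, converges in norm to a global minimum of $f$ in each of the following cases.

1) $f$ is $C^1$ on $\mathbb{R}^m$ and attains its infimum.

2) $f$ is $C^1$ on $\ell^2$ and attains its infimum at a point $x^*$, near which $f$ is $C^2$, and $\nabla^2f(x^*)$ is a Fredholm operator.
\end{theorem}

The derivative of a compact map is a compact operator. Thus case 2 covers every $C^2$ function which attains its infimum and whose gradient is the identity plus a compact map. The function $f_2$ shows that here $C^2$ cannot be weakened to having a locally Lipschitz gradient. The algorithm involves an exhaustive search, and we do not propose it for practical use.

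Finally, we determine how much extra power is needed to converge. A program {\bf with oracle} $X\subset\mathbb{N}$ may ask whether given integers belong to $X$.

\begin{theorem}\label{TheoremComplete}
For $X\subset\mathbb{N}$, the following are equivalent.

1) Some deterministic program with oracle $X$ converges coordinatewise to a critical point of $P$.

2) For every computable, relatively compact sequence of rational vectors, some deterministic program with oracle $X$ selects a convergent subsequence.

3) For every computable $C^1$ function on $\ell^2$ which satisfies (PS) and has a critical point, some deterministic program with oracle $X$ converges in norm to a critical point.
\end{theorem}

In this sense the one polynomial $P$ is as hard as all computable Palais--Smale problems together.

\subsection{Comparison to previous work}

The closest result to Theorem \ref{TheoremCountable} is due to Truong \cite{truong-banach}. He treats a variant of Backtracking GD for $C^2$ functions whose Hessian is bounded on bounded sets, under a condition on weak limits in place of (PS), and obtains weak convergence when the critical set is countable. Theorem \ref{TheoremCountable} concerns the original method and $C^1$ functions, and gives convergence in norm. Its proof uses classical descent estimates, and related results can be found in \cite{li-zhou,penot}.

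Absil, Mahony and Andrews \cite{absil} proved that bounded runs of Backtracking GD converge for real analytic functions on $\mathbb{R}^m$. Simon's convergence theorem for gradient flows \cite{simon} uses analyticity together with a Fredholm property, and the \L ojasiewicz inequality behind it can fail on Hilbert space \cite{haraux-jendoubi}. Theorem \ref{TheoremQuartic} shows that convergence itself can then fail, for a polynomial and a relatively compact run, and that no change of method repairs it.

Counterexamples such as the Mexican hat in \cite{absil}, or those in \cite{baillon,bolte-pauwels}, defeat a particular flow or method, while other methods converge on the same functions. Oracle lower bounds \cite{carmon,hollender-zampetakis,ou-paudice-wang} apply to all methods, but they count the queries needed to make the gradient small, and they rely on hiding the function from the algorithm. In Theorem \ref{TheoremQuartic} the function is fully known and no rate is demanded.

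It has been known since Specker \cite{specker} that a computable function may have no computable extremum point. See \cite{colbrook,neumann} for results of this kind on neural networks and on fixed points. Such an example excludes approximation with a guaranteed error bound, but does not by itself exclude a convergent sequence of iterates. For $C^1$ functions in finite dimensions such a sequence always exists, by Theorem \ref{TheoremUniversal}. To our knowledge, Theorem \ref{TheoremQuartic} gives the first smooth optimisation problem on which gradient descent approaches the global minima within a compact set, and yet no algorithm converges to any critical point.

Several ingredients come from elsewhere. The non-effective nature of the Bolzano--Weierstrass theorem is analysed in \cite{brattka,kreuzer,leroux-ziegler}. Lemma \ref{LemmaSelector} is a standard diagonal and majority argument, and the selection of subsequences in Theorem \ref{TheoremComplete} follows \cite{jockusch-stephan,kreuzer}. The first sum in (\ref{EquationP}) is a weighted form of Nesterov's chain \cite{nesterov}, see also \cite{carmon}. Theorem \ref{TheoremUniversal} combines a Lyapunov--Schmidt reduction with the classical leftmost path argument. The main new ingredient is the encoding of the diagonal argument in an exactly computable quartic with no unwanted critical points.

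\section{Proofs of main theoretical results}

\subsection{A diagonal argument}

Fix a standard numbering of deterministic programs. A program may print bits as it runs. For $i,s\ge1$, let $a(i,s)$ be the last bit printed by program $i$ on input $i$ during its first $s$ steps, and let $a(i,s)=0$ if nothing has been printed. This can be computed in time polynomial in $i+s$.

An array of bits $c(i,s)$ is a {\bf selector} if, for every $i$, the limit $c(i)=\lim_{s\to\infty}c(i,s)$ exists and $a(i,s)=c(i)$ for infinitely many $s$.

\begin{lemma}\label{LemmaSelector}
No program, with or without coin tosses, computes a selector with positive probability.
\end{lemma}

\begin{proof}
Suppose that a program computes a selector on an event $\Omega$ of positive probability. By Lebesgue's density theorem, after fixing finitely many initial tosses we may assume that $\Pr(\Omega)>0.9$.

Given $(i,s)$, simulate the program on longer and longer strings of tosses, until $c(i,s)$ has been produced on a set of measure greater than $0.9$. Let $p(i,s)$ be the measure of the part of this set on which $c(i,s)=1$. Then $p(i,s)$ is a computable rational number, and
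\[
|p(i,s)-\Pr(\Omega\cap\{c(i,s)=1\})|<0.1 .
\]
By dominated convergence, every cluster point of $p(i,\cdot)$ is within $0.1$ of $p_i=\Pr(\Omega\cap\{c(i)=1\})$.

Let $e$ be the number of the following deterministic program. On input $i$ it goes through $s=1,2,\ldots$, printing $0$ if $p(i,s)\ge2/3$, printing $1$ if $p(i,s)\le1/3$, and printing nothing otherwise. As $0.2<1/3$, it cannot print both bits infinitely often. So $a(e,\cdot)$ is eventually constant.

If the final value is $1$, then $c(e)=1$ on $\Omega$. Hence $p_e>0.9$, and the program prints $0$ for all large $s$. If the final value is $0$, then $p_e=0$, and the program prints $1$ for all large $s$. Both cases are contradictory.
\end{proof}

\subsection{The polynomial}

Write each integer $n\ge1$ as $n=2^{i-1}(2s-1)$, and put $i(n)=i$ and $b_n=a(i,s)$. Note that $i(n)\le n$. Call $n$ an {\bf event} of program $i$ if $s=1$ or $a(i,s)\neq a(i,s-1)$. Let $\mathcal{E}$ be the set of all events. For $n\in\mathcal{E}$, let $n^+$ be the next event of the same program. If there is none, call $n$ {\bf final}. Thus program $i$ has a final event $n$ exactly when $a(i,\cdot)$ is eventually constant, and then its limit is $b_n$.

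We introduce the following {\bf variables}, which are multiples of distinct coordinates of $x\in\ell^2$:
\begin{align*}
w_n&=2^nx_{4n-3},\quad t_n=2^nx_{4n-2}&&(n\ge1),\\
v_n&=2^nx_{4n-1}&&(n\in\mathcal{E}),\\
u_n&=2^nx_{4n^+}&&(n\in\mathcal{E}\text{ not final}).
\end{align*}
We also put $w_0=1$, and $u_n=0$ for final $n$. Let $\epsilon_n=2^{-9n}$ and
\[
Y(p,q)=p^4-4pq^3+3q^4=(p-q)^2\big((p+q)^2+2q^2\big).
\]
Then
\begin{equation}\label{EquationY}
\partial_pY=4(p^2+pq+q^2)(p-q),\qquad\partial_qY=12q^2(q-p).
\end{equation}
For $n\in\mathcal{E}$ define
\[
G_n=\epsilon_n(w_n-v_n)^2(t_{i(n)}-b_n)^2+\epsilon_nY(v_n,u_n)+\epsilon_{n^+}w_{n^+}^2(w_n-u_n)^2,
\]
where the third term is omitted if $n$ is final. Our polynomial is
\begin{equation}\label{EquationP}
P=\sum_{n\ge1}\epsilon_n(w_n-w_{n-1})^2+\sum_{n\in\mathcal{E}}G_n .
\end{equation}

Informally, the first term of $G_n$ pulls $t_{i(n)}$ towards the bit $b_n$. If the program later changes its bit, a new variable $u_n$ appears and drags $v_n$ up to $w_n$, which switches this pull off. Since $u_n$ enters $Y$ only at third order, one can evaluate $P$ and $\nabla P$ without knowing whether this will happen.

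Each term in (\ref{EquationP}) has the form $\epsilon_nq$. Here $q$ belongs to a fixed finite list of polynomials of degree at most four, and is evaluated at linear functionals of norm at most $2^n$. At most one term of each of the four kinds has weight $\epsilon_n$. On a bounded set these terms, and their derivatives of each order, are therefore $O(2^{-5n})$. It follows that $P$ is a continuous polynomial of degree four which can be differentiated term by term. The map $\nabla P$ is Lipschitz on each ball, with an explicit constant. It is also compact, being a uniform limit on bounded sets of bounded maps with finite dimensional range.

\begin{lemma}\label{LemmaCritical}
For $x\in\ell^2$ the following are equivalent:

i) $\nabla P(x)=0$;

ii) $P(x)=0$;

iii) $w_n=1$ for all $n$; $u_n=v_n=1$ for every event $n$ which is not final; and $v_n=0$, $t_{i(n)}=b_n$ for every final event $n$.
\end{lemma}

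\begin{proof}
All terms of $P$ are non-negative, and $Y(p,q)=0$ only for $p=q$. Hence ii) and iii) are equivalent, and they imply i). We assume i) and prove ii) in four steps. Put $J_n=\epsilon_n(w_{n-1}-w_n)$. The equation $\partial_{w_n}P=0$ reads
\begin{equation}\label{EquationCurrent}
2(J_n-J_{n+1})=\sum_{k\in\mathcal{E}}\partial_{w_n}G_k .
\end{equation}

{\bf Step 1: $w_n>0$ for all $n$.} We first check that the right hand side of (\ref{EquationCurrent}) is non-positive whenever $w_n\le0$. Only two of its terms can be non-zero. If $n=k^+$, then $G_k$ depends on $w_n$ through a non-negative multiple of $w_n^2$, so $\partial_{w_n}G_k\le0$.

If $n\in\mathcal{E}$, then $v_n$ and $u_n$ occur only in $G_n$. Hence $v_n\partial_{v_n}G_n=0$ and $u_n\partial_{u_n}G_n=0$, the latter being trivial for final $n$. The terms of $G_n$ are non-negative, and homogeneous of degree $2$ or $4$ in $(w_n,v_n,u_n)$. So Euler's identity gives
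\[
w_n\partial_{w_n}G_n\ge2G_n\ge0 .
\]
For $w_n<0$ this yields $\partial_{w_n}G_n\le0$. For $w_n=0$ it yields $G_n=0$, so $x$ minimises $G_n$ and $\partial_{w_n}G_n=0$.

Thus $w_n\le0$ implies $J_{n+1}\ge J_n$. Suppose that $n$ is the first index with $w_n\le0$. Then $J_n>0$, and by induction $w_k\le0$ and $J_k\ge J_n$ for all $k\ge n$. Consequently $w_k\le-J_n/\epsilon_k=-2^{9k}J_n$ for $k>n$. This contradicts $|w_k|\le2^k\|x\|$.

{\bf Step 2: $G_n=0$ if $n$ is not final.} Write $u,v,w$ for $u_n,v_n,w_n$. By (\ref{EquationY}), the equations $\partial_vP=0$ and $\partial_uP=0$ are
\begin{align*}
2(t_{i(n)}-b_n)^2(v-w)+4(v^2+uv+u^2)(v-u)&=0,\\
12\epsilon_nu^2(u-v)+2\epsilon_{n^+}w_{n^+}^2(u-w)&=0.
\end{align*}
If $u<v$, the first equation forces $v<w$. Since $w_{n^+}\neq0$ by Step 1, the left hand side of the second equation is then negative, which is impossible. The case $u>v$ is excluded in the same way. So $u=v$, and the second equation gives $u=w$. Therefore $G_n=0$, and hence also $\nabla G_n=0$.

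{\bf Step 3: $G_n=0$ if $n$ is final.} Let $i=i(n)$. By Step 2, the other events of program $i$ contribute nothing to $\partial_{t_i}P$. Thus $(w_n-v_n)^2(t_i-b_n)=0$. The equation $\partial_{v_n}P=0$ then reduces to $4v_n^3=0$. So $w_n-v_n=w_n>0$, whence $t_i=b_n$ and $G_n=0$.

{\bf Step 4: $w_n=1$ for all $n$.} The right hand side of (\ref{EquationCurrent}) now vanishes, so $w_{n-1}-w_n=2^{9n}J_1$ for all $n$. The bound $|w_n|\le2^n\|x\|$ forces $J_1=0$. Hence $w_n=w_0=1$, and $P(x)=0$.
\end{proof}

Let $K$ be the set of those $x$ for which all variables lie in $[0,1]$ and all coordinates not attached to a variable are $0$. Then $K=\prod_j[0,r_j]$, where each $r_j$ is $0$ or $2^{-n}$ with $n\ge1$, and each value $2^{-n}$ occurs at most four times. So $K$ is a compact convex subset of $\ell^2$. The numbers $r_1,\ldots,r_{4N}$ are determined by the events up to $N$. Let $\pi$ be the nearest point projection onto $K$, which clips each coordinate to its interval.

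\begin{lemma}\label{LemmaBox}
1) If $x\in K$ and $0\le\sigma\le1$, then $x-\sigma\nabla P(x)\in K$.

2) For all $x\in\ell^2$ we have $\langle\nabla P(x),x-\pi(x)\rangle\ge0$.
\end{lemma}

\begin{proof}
Each term of $P$ is a positive multiple of a product of factors $(p-q)^2$ or $Y(p,q)$, where each of $p,q$ is a variable or one of the constants $0,1$. All these factors are non-negative.

1) For either kind of factor, the derivative in $p$ is a non-negative multiple of $p-q$, and the derivative in $q$ is a non-negative multiple of $q-p$. So on $K$ we have $\partial_jP\le0$ where $x_j=0$, and $\partial_jP\ge0$ where $x_j=r_j$. On the unit cube, the pure second derivatives of the four kinds of term, without their weights, are at most $2$, $2$, $36$ and $2$. Hence on $K$
\[
\partial_j^2P\le42\sum_{n\ge1}4^n\epsilon_n=\frac{42}{127}<1 .
\]
With the other coordinates fixed, $x_j\mapsto x_j-\sigma\partial_jP(x)$ is thus non-decreasing on $[0,r_j]$. It is at least $0$ at $0$, and at most $r_j$ at $r_j$.

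2) Put $p^\circ=p-\min\{\max\{p,0\},1\}$, a non-decreasing function of $p$. The derivative of a variable $p$ in the direction $x-\pi(x)$ is $p^\circ$, and the same holds for the constants $0$ and $1$. By the product rule it suffices to treat single factors. For $(p-q)^2$ the derivative is $2(p-q)(p^\circ-q^\circ)\ge0$. For $Y(p,q)$ it is $4(p-q)B$, where
\[
B=(p^2+pq+q^2)p^\circ-3q^2q^\circ=(p-q)(p+2q)p^\circ+3q^2(p^\circ-q^\circ).
\]
If $p^\circ q^\circ\le0$, then $(p-q)p^\circ\ge0\ge(p-q)q^\circ$, and the first expression gives $(p-q)B\ge0$. Otherwise $p$ and $q$ are both greater than $1$ or both negative. Then $(p+2q)p^\circ>0$, and the second expression gives $(p-q)B\ge0$.
\end{proof}

\begin{lemma}\label{LemmaDecode}
There is a program which turns any sequence of rational vectors converging coordinatewise to a critical point of $P$ into a selector.
\end{lemma}

\begin{proof}
Let $\{z_s\}$ be the sequence and $x^*$ its limit. Start with $c(i,0)=0$. Put $c(i,s)=1$ if $t_i(z_s)\ge2/3$, put $c(i,s)=0$ if $t_i(z_s)\le1/3$, and put $c(i,s)=c(i,s-1)$ otherwise. Since $t_i(z_s)$ converges, the limit $c(i)$ exists. If $a(i,\cdot)$ takes both values infinitely often, there is nothing more to check. Otherwise program $i$ has a final event $n$. Then $t_i(x^*)=b_n$ by Lemma \ref{LemmaCritical}, and so $c(i)=b_n=\lim_sa(i,s)$.
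\end{proof}

\subsection{Proofs of the theorems}

We begin with Theorem \ref{TheoremCountable}, which is used in the proof of Theorem \ref{TheoremQuartic}.

\begin{proof}[Proof of Theorem \ref{TheoremCountable}]
1) Put $g_n=\|\nabla f(z_n)\|$ and $\lambda_n=\|z_{n+1}-z_n\|$. By the definition of the method,
\[
f(z_n)-f(z_{n+1})\ge\alpha\mu g_n\lambda_n,\qquad\lambda_n\le\delta_0A_2g_n .
\]
Hence $\sum g_n\lambda_n<\infty$ and $\sum\lambda_n^2<\infty$. In particular $\lambda_n\to0$.

Case 1: $\sum\lambda_n<\infty$. Then $z_n$ converges to some $z^*$. Suppose that $\nabla f(z^*)\neq0$. By continuity there is $\rho>0$ such that
\[
\|\nabla f(x)-\nabla f(y)\|\le(1-\alpha)\mu\|\nabla f(y)\|\quad\text{for all }x,y\in B(z^*,2\rho).
\]
If $z_n\in B(z^*,\rho)$ and $\sigma\|d_n\|\le\rho$, then
\begin{align*}
f(z_n-\sigma d_n)-f(z_n)&\le-\sigma\langle\nabla f(z_n),d_n\rangle+(1-\alpha)\sigma\mu g_n\|d_n\|\\
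&\le-\alpha\sigma\langle\nabla f(z_n),d_n\rangle .
\end{align*}
So every trial step of length at most $\rho$ is accepted. It follows that $\lambda_n\ge\min\{\beta\rho,\delta_0A_1g_n\}$ for large $n$, contradicting $\lambda_n\to0$. Thus $z^*$ is critical.

Case 2: $\sum\lambda_n=\infty$. The numbers $\eta_n=(\sum_{k\ge n}g_k\lambda_k)^{1/2}$ are positive and tend to $0$. Let $n'$ be the first index $k\ge n$ with $g_k<\eta_n$. It exists, since otherwise $\sum\lambda_k$ would be finite. Then
\[
\|z_{n'}-z_n\|\le\eta_n^{-1}\sum_{n\le k<n'}g_k\lambda_k\le\eta_n .
\]
Given a bounded subsequence of $\{z_n\}$, apply (PS) to the corresponding points $z_{n'}$. A subsequence of them converges to a critical point, and the corresponding $z_n$ have the same limit.

2) By part 1, $\{z_n\}$ has a critical cluster point $z^*$. By countability, there are arbitrarily small $r>0$ such that no critical point is at distance exactly $r$ from $z^*$. Suppose that $\|z_n-z^*\|>r$ infinitely often. Since $z^*$ is a cluster point and $\lambda_n\to0$, some subsequence satisfies $\|z_n-z^*\|\to r$. Part 1 then gives a critical point at distance $r$, a contradiction. Hence $z_n\to z^*$.
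\end{proof}

\begin{proof}[Proof of parts 1, 2 and 4 of Theorem \ref{TheoremQuartic}]
1) Let $x\in E_{4N}$. The terms of the first sum in (\ref{EquationP}) with $n>N+1$ vanish at $x$, as do the $G_n$ with $n>N$. Being non-negative, they have zero gradient there.

Now let $n\le N$ be an event with $n^+>N$. Then $u_n=w_{n^+}=0$. The third term of $G_n$ vanishes together with its gradient, while $Y(v_n,0)=v_n^4$ and $\partial_qY(v_n,0)=0$. So $G_n$ has the same value and gradient at $x$ as it would have if $n$ were final.

Therefore $P(x)$ and $\nabla P(x)$ are sums of $O(N)$ explicit rational expressions, determined by the list of events up to $N$, and $\nabla P(x)\in E_{4N+1}$. This list can be computed in time polynomial in $N$.

2) This is Lemma \ref{LemmaCritical}. The conditions in iii) are affine, and they prescribe the value $0$ or $1$ to distinct variables. In particular $K\cap Z\neq\emptyset$.

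4) This follows from Lemmas \ref{LemmaDecode} and \ref{LemmaSelector}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoremPS}]
Let $D\ge0$ be a convex $C^1$ function with bounded sublevels and zero set $K$. Assume that every sequence along which $D\to0$ is relatively compact. Put $f=P+D$. By convexity and Lemma \ref{LemmaBox},
\begin{equation}\label{EquationOutward}
\langle\nabla f(x),x-\pi(x)\rangle\ge\langle\nabla D(x),x-\pi(x)\rangle\ge D(x).
\end{equation}
Along a bounded sequence with $\nabla f\to0$ we therefore have $D\to0$, so $f$ satisfies (PS). By (\ref{EquationOutward}), every critical point of $f$ lies in $K$. On $K$ both $D$ and $\nabla D$ vanish. Hence the critical set of $f$ is $K\cap Z$, and $f=0$ there. It remains to choose $D$.

For $f_2$, take $D(x)=\frac12\|x-\pi(x)\|^2$. Then
\[
\nabla f_2(x)=x-\pi(x)+\nabla P(x),
\]
and both $\pi$ and $\nabla P$ are compact and Lipschitz on bounded sets. For rational $x\in E_{4N}$, the vector $\pi(x)\in E_{4N}$ is rational and can be computed in polynomial time.

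For $f_1$, let $\varphi(t)=te^{-1/t}$ for $t>0$, and $\varphi(t)=0$ for $t\le0$. This function is $C^\infty$, convex and non-decreasing, and $\varphi(t)\ge t-1$. Let $\Pi_k$ be the orthogonal projection onto the coordinates $j$ with $r_j\le2^{-k}$. Its kernel is finite dimensional, and $\Pi_1$ is the identity. Put
\[
D(x)=\sum_{k\ge1}2^{-k}\Big[\varphi(-x_k)+\varphi(x_k-r_k)+\varphi\big(\|\Pi_kx\|^2-6\cdot4^{-k}\big)\Big].
\]
On a bounded set, the bracket and each of its derivatives are bounded uniformly in $k$. So $D$ is convex and $C^\infty$, with derivatives bounded on bounded sets. It is computable, because the $r_j$ are computable and the tail of the series has an explicit geometric bound.

On $K$ we have $\|\Pi_kx\|^2\le4\sum_{n\ge k}4^{-n}<6\cdot4^{-k}$, so the zero set of $D$ is exactly $K$. The term $k=1$ makes the sublevels bounded. Finally, along a sequence with $D\to0$ we have $\limsup\|\Pi_kx\|^2\le6\cdot4^{-k}$ for every $k$. Such a sequence is bounded, and hence totally bounded.
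\end{proof}

\begin{proof}[Proof of part 3 of Theorem \ref{TheoremQuartic}]
By Lemma \ref{LemmaBox}, all iterates and all trial points lie in $K$. There $P$ and $f_2$ have the same values and gradients, so the run is also a run for $f_2$. By Theorems \ref{TheoremCountable} and \ref{TheoremPS}, all its cluster points lie in $K\cap Z$. Since $K$ is compact, the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorollaryBacktracking}]
A run stays in a sublevel of $f_2$, so it is bounded. By Theorem \ref{TheoremCountable} it is relatively compact, with all cluster points in $K\cap Z$. For rational data, the whole run, including Armijo's tests, takes place in exact rational arithmetic. It is thus the output of an algorithm, and cannot converge.

The random data can be generated to any precision from coin tosses, and $f_2,\nabla f_2$ have explicit Lipschitz constants on balls. For each finite list of exponents $k_1,\ldots,k_l$, consider the point reached from $z_0$ with learning rates $\beta^{k_1}\delta_0,\ldots,\beta^{k_l}\delta_0$. This point is the limit of the output of an algorithm, so almost surely it is not critical. It does not depend on $\alpha$, and at a non-critical point each Armijo test is an equality for at most one $\alpha$. Hence almost surely no test is an equality, and each test can be decided by computing with enough precision. So an algorithm almost surely follows the run, and the run almost surely does not converge.
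\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoremUniversal}]
Given $N$, write $x=(y,\xi)$ with $y\in E_N$ and $\xi\in E_N^\perp$. In case 1 we take $N=m$, so that $\xi$ is absent. A {\bf guess} consists of $N$, a closed rational cube $Q\subset E_N$, a rational vector $\xi_0\in E_N^\perp$, and positive rationals $r,\kappa,L$. Put $U=Q\times\{\|\xi-\xi_0\|\le r\}$. The guess is {\bf valid} if:

a) $\|\nabla f\|\le L$ on $U$;

b) $\langle\nabla_\xi f(y,\xi)-\nabla_\xi f(y,\xi'),\xi-\xi'\rangle\ge\kappa\|\xi-\xi'\|^2$ for $(y,\xi),(y,\xi')\in U$;

c) $\|\nabla_\xi f(y,\xi_0)\|\le\kappa r/2$ for all $y\in Q$;

d) $\inf_Uf=\inf f$.

{\bf Step 1: a valid guess exists.} In case 1, take a cube containing a global minimum and a large $L$. In case 2, the Hessian at $x^*$ is non-negative and Fredholm. Hence it is at least $4\kappa(I-\Pi)$ for some rational $\kappa>0$, where $\Pi$ is the finite rank projection onto its kernel. For large $N$, its quadratic form is then at least $2\kappa\|\xi\|^2$ on $E_N^\perp$. By continuity, a) and b) hold on some ball $B(x^*,3r)$. Write $x^*=(y^*,\xi^*)$. Take $Q\ni y^*$ small and $\xi_0$ close to $\xi^*$. Then $x^*\in U\subset B(x^*,3r)$, and c) holds because $\nabla f(x^*)=0$.

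{\bf Step 2: minimising over $U$.} Assume a), b) and c). By strong convexity, $f(y,\cdot)$ has a unique minimum point $\xi(y)$ on the ball $\|\xi-\xi_0\|\le r$. The optimality condition at this point and b) give
\begin{equation}\label{EquationErrorBound}
\|\xi-\xi(y)\|\le\kappa^{-1}\|\nabla_\xi f(y,\xi)\|\quad\text{on }U.
\end{equation}
By c), $\xi(y)$ is an interior point, so $\nabla_\xi f(y,\xi(y))=0$. Now (\ref{EquationErrorBound}) shows that $\xi(y)$ is continuous in $y$. It also shows that, for rational $y$, we can compute $\xi(y)$ to any precision, by searching for a rational $\xi$ in the ball which makes the right hand side small. The function $F(y)=\min_\xi f(y,\xi)$ is $L$-Lipschitz. Hence $M(Q')=\min_{Q'}F$ can be computed to any precision for each closed dyadic subcube $Q'$ of $Q$.

Call $Q'$ good if $M(Q')=M(Q)$. At stage $n$, compute $M$ to within $2^{-n}$ on all cubes of generation at most $n$. Reject a cube at this stage if its computed value exceeds that of $Q$ by more than $2^{1-n}$. A good cube is never rejected, and any other cube is rejected at all sufficiently late stages. Fix an order on the children of each cube. Among the chains $Q\supset Q_1\supset\cdots\supset Q_n$ of unrejected cubes of successive generations, choose the lexicographically first. Let $y_n$ be the centre of its last cube, and output a rational vector within $2^{-n}$ of $(y_n,\xi(y_n))$.

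Every good cube has a good child. So by induction on $k$, the chosen cube $Q_k$ is eventually constant and equal to the first good child of $Q_{k-1}$. Thus $y_n$ converges to a minimum point of $F$, and the outputs converge to a minimum point of $f$ on $U$.

{\bf Step 3: finding a valid guess.} If a), b) or c) fails, then by continuity it fails strictly at rational points, which a search detects in finite time. If these three hold and d) fails, then $f(q)<M(Q)$ for some rational vector $q$, which a search also detects. A valid guess is never refuted in either way.

The algorithm goes through the countably many guesses in order. For the current guess, it interleaves Step 2 with these searches, and it moves on when a refutation is found. After finite time it reaches the first valid guess and keeps it forever. By Step 2 and d), its output converges to a global minimum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoremComplete}]
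1) $\Rightarrow$ 2). By Lemma \ref{LemmaDecode}, a selector $c$ is computable with oracle $X$. Let $\{y_n\}$ be the given sequence. List all the tests ``$x_j\le q$'' with $j\ge1$ and $q$ rational, and let $\omega(n)$ be the infinite binary word recording their outcomes at $y_n$. For a finite word $\eta$, compute the number $i_\eta$ of the following program: ignore the input, go through $n=1,2,\ldots$, and whenever $\omega(n)$ begins with $\eta$, print its next letter.

Define infinite words $\eta^s$ and $\eta^\infty$ letter by letter. The letter which follows a prefix $\eta$ is $c(i_\eta,s)$ in $\eta^s$, and $c(i_\eta)$ in $\eta^\infty$. By induction and the definition of a selector, each prefix of $\eta^\infty$ is a prefix of $\omega(n)$ for infinitely many $n$, and of $\eta^s$ for all large $s$.

Put $n_0=0$. Given $n_{k-1}$, search for $s\ge k$ and $n_k>n_{k-1}$ such that $\omega(n_k)$ and $\eta^s$ have the same first $k$ letters. The search terminates, and $\omega(n_k)\to\eta^\infty$ letter by letter. So each test has an eventually constant outcome along $\{y_{n_k}\}$, and hence each coordinate converges. Relative compactness gives convergence in norm.

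2) $\Rightarrow$ 3). Fix an integer $R$ larger than $\|x^*\|$ and $|f(x^*)|$ for some critical point $x^*$. For each $n$, search for a rational vector $y_n$ with $\|y_n\|<R$, $|f(y_n)|<R$ and $\|\nabla f(y_n)\|<1/n$. This computable sequence is relatively compact by (PS), and the limit of any convergent subsequence is critical.

3) $\Rightarrow$ 1). Apply 3) to $f_1$, whose critical points are critical points of $P$.
\end{proof}

\section{Conclusions}

Under the Palais--Smale condition, the convergence theorem of Truong and Nguyen for $C^1$ functions with countably many critical points holds in Hilbert space. In finite dimensions, and for $C^2$ problems of Fredholm type, countability can be dropped at the cost of an exhaustive search. In general it cannot be dropped at any cost, even when the critical points form a compact convex set of global minima. For such problems an algorithm can approach the set of solutions, but cannot be required to settle on one of them.

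Our impossibility results concern programs for digital computers, with unlimited precision. They say nothing about idealised machines which store non-computable constants or compare arbitrary real numbers exactly. We end with three questions.

{\bf Question 1.} The polynomial $P$ does not satisfy (PS), and the functions $f_1,f_2$ are not analytic. Does every computable polynomial on $\ell^2$ which has bounded sublevels and satisfies (PS) admit an algorithm converging to a critical point?

{\bf Question 2.} Can a function with the properties of $f_1$ be quasi-convex outside an arbitrarily small neighbourhood of its critical set? More generally, how close to convex can it be?

{\bf Question 3.} Does the phenomenon of Theorem \ref{TheoremQuartic} occur for the loss of an infinitely wide neural network, with a standard activation function and a computable data distribution?

\end{document}
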